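# Sparse positive definite $M$-matrices and approximate covariance selection for attractive Gaussian Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance selection asks for the precision matrix of largest Gaussian likelihood among those with at most $s$ edges. We study this problem for $M$-matrices, that is, for models with non-negative partial correlations. Consider any $p\times p$ covariance matrix with positive diagonal and no perfect positive correlation. We compute, in randomized polynomial time in the real-number model, an $M$-matrix with $(p+s)\,\mathrm{polylog}(p/\varepsilon)$ edges whose log-likelihood per observation is at least that of the best $s$-edge $M$-matrix, minus $\varepsilon$. The number of edges does not depend on any condition number, and the input need not come from a sparse or attractive model. Without the sign constraints, the same guarantee would give a polylogarithmic approximation of the sparsest vector in a subspace, which is believed to be intractable. The power of the logarithm is large, so the result concerns complexity and is not a practical proposal.

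## 1. Introduction

A Gaussian graphical model is useful when it fits the data well with few edges. Dempster [9] posed the trade-off between these aims under the name of covariance selection. Among forests, the best fit is found by the algorithm of Chow and Liu [8], whatever the input. For general graphs the problem is combinatorial, and the known methods need either exponential time in the worst case [2] or assumptions on the input. One line of work uses $\ell_1$-penalties and assumes a sparse, well-conditioned true model [19, 21]. Another uses greedy selection or iterative thresholding, and allows more edges than the competitor has. There the excess is a factor at least proportional to a restricted condition number [11, 12, 22]. Already for a random walk, that number grows polynomially with the dimension.

Slawski and Hein [23] proposed to estimate the precision matrix within the cone of positive definite $M$-matrices,
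$$\mathcal M^p=\{\Omega=\Omega^\top\succ0:\ \omega_{xy}\le0\text{ for }x\ne y\},$$
which corresponds to *attractive* Gaussian Markov random fields. They showed that the constrained maximum likelihood estimator exists unless two variables have perfect positive correlation. To obtain sparse graphs they threshold this estimator and re-fit. They stress that the sign constraints will often be wrong in applications. Accordingly, on real data they compare methods, including the Chow–Liu tree, by plotting the loss against the number of edges. This raises the question of how close an efficient method can come to the best possible such curve, when nothing is assumed about the data.

Later work answers related questions. Soloff, Guntuboyina and Jordan [24] found the minimax rate over $\mathcal M^p$ without sparsity. Ying, Cardoso and Palomar [26] analyze a multi-stage weighted $\ell_1$ method for a sparse true model with bounded spectrum. Kelner, Koehler, Meka and Moitra [13] recover the graph without a condition number bound, if the true model is attractive, has small degrees and has no weak edges. Closest to our question, Echave-Sustaeta Rodríguez, Abiad and Röttger [10] apply spectral sparsification [1] to an estimated $M$-matrix. With $m$ edges, that route guarantees a loss of order $p^2/m$. The guarantee does not improve when a much sparser model fits almost perfectly.

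We show that the best $s$-edge $M$-matrix can be matched up to $\varepsilon$ with $(p+s)\,\mathrm{polylog}(p/\varepsilon)$ edges, on every input for which the estimator of [23] exists. To our knowledge no guarantee of this kind was known beyond forests. The method alternates thresholding and re-fitting, in the spirit of [23]. What is thresholded, however, is the total edge weight between pairs of clusters of variables, at all scales of correlation.

**Outline.** Section 2 states the main result, its statistical consequences, and the contrast with the unconstrained problem. Section 3 presents the two steps that produce sparsity, and Section 4 combines them into an algorithm. Section 5 is a summary. Proofs are collected in the appendices.

**Notation.** Let $p\ge2$ and $V=\{1,\dots,p\}$. An *edge* of $\Omega$ is a pair $\{x,y\}$ with $x\neq y$ and $\omega_{xy}\ne0$. The set $\mathcal M^p_s$ consists of the matrices in $\mathcal M^p$ with at most $s$ edges. We fix $\varepsilon\in(0,1)$ and put
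$$k=\lceil C_0\log(p/\varepsilon)\rceil,$$
where $C_0$ is a large absolute constant. The letter $C$ denotes absolute constants that do not depend on $C_0$. We may therefore assume that $C\le k$, and that $k^{-k}$ times any fixed polynomial in $p$ and $k$ is less than $\varepsilon$.

For $B\succ0$, let $\|\Delta\|_B=\|B^{-1/2}\Delta B^{-1/2}\|_F$. If $A,A'\succ0$ and $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $A'^{-1}A$, let
$$D(A|A')=\sum_i(\lambda_i-1-\log\lambda_i),\qquad J(A|A')=\sum_i\frac{(\lambda_i-1)^2}{\lambda_i+1}.$$
Comparing summands gives
$$J(A|A')\le2D(A|A'),\qquad \operatorname{tr}(A'^{-1}A)-3p\le J(A|A')\le\operatorname{tr}(A'^{-1}A)+p.\tag{1}$$

## 2. Covariance selection under sign constraints

### 2.1. Problem formulation

Let $S\succeq0$ satisfy the condition of [23, Theorem 1]:
$$s_{xx}>0,\qquad s_{xy}<\sqrt{s_{xx}s_{yy}}\quad(x\ne y).\tag{2}$$
We consider the problem
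$$\min_{\Omega\in\mathcal M^p_s}f(\Omega),\qquad f(\Omega)=-\log\det\Omega+\operatorname{tr}(S\Omega).\tag{3}$$
It is equivariant under rescaling of the variables, so we may take $S$ to be a correlation matrix. Put $\gamma=1/(1-\max_{x\ne y}(s_{xy})_+)$.

We use throughout that $M$-matrices have factor width two [5]. For $\Omega\in\mathcal M^p$ the vector $h=\Omega^{-1}\mathbf 1$ is positive, and
$$\Omega=\sum_{x<y}|\omega_{xy}|h_xh_y\Big(\frac{e_x}{h_x}-\frac{e_y}{h_y}\Big)\Big(\frac{e_x}{h_x}-\frac{e_y}{h_y}\Big)^{\!\top}+\sum_x\frac{e_xe_x^\top}{h_x}=\sum_vvv^\top.\tag{4}$$
We call these vectors $v$ the *terms* of $\Omega$. Each has the form $\alpha e_x-\beta e_y$ with $\alpha,\beta\ge0$. There is one term for each edge, with $\alpha\beta=|\omega_{xy}|$, and one for each vertex, with $\beta=0$.

From (4) we get $\operatorname{tr}(S\Omega)\ge\operatorname{tr}(\Omega)/\gamma$. Hence $f$ has compact sublevel sets in $\mathcal M^p$, and the minimum in (3) is attained.

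**Theorem 1.** *Let $S\succeq0$ satisfy (2), let $s\ge0$ be an integer, and let $\varepsilon\in(0,1)$. Algorithm 1 below returns $\check\Omega\in\mathcal M^p$ with at most $k^{42}(p+s)$ edges such that*
$$f(\check\Omega)\le\min_{\Omega\in\mathcal M^p_s}f(\Omega)+\varepsilon .$$
*The algorithm is randomized, and its output always has these properties. In the real-number model, its expected running time is polynomial in $p$, $\log\gamma$ and $\log(1/\varepsilon)$.*

The matrix $S$ may be singular, and $\gamma$ affects only the running time.

### 2.2. Estimation with and without mis-specification

Let $S$ be the second moment matrix of $n$ independent copies of a centered random vector $X$ with covariance $\Sigma_*=\Omega_*^{-1}$. Let $f_*$ be defined like $f$, with $\Sigma_*$ in place of $S$. Then $f_*(\Omega)-f_*(\Omega_*)$ is twice the Kullback–Leibler divergence $\mathrm{KL}(N(0,\Sigma_*)\,\|\,N(0,\Omega^{-1}))$.

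**Corollary 1.** *(a) Suppose that $\mathbf E(v^\top X)^4\le\kappa^2(v^\top\Sigma_*v)^2$ for all $v$ with at most two non-zero entries. Let $\zeta\in(0,1)$ and $n\ge C\kappa^2\log(p/\zeta)$. With probability at least $1-2\zeta$,*
$$f_*(\check\Omega)\le\min_{\Omega\in\mathcal M^p_s}f_*(\Omega)+\varepsilon+C\kappa p\sqrt{\frac{\log p+1/\zeta}{n}}.$$

*(b) Suppose that $X$ is Gaussian and $\Omega_*\in\mathcal M^p_s$. Let $\bar m=k^{42}(p+s)$ and $n\ge C\bar m\log p$. With probability at least $1-p^{-\bar m}$,*
$$f_*(\check\Omega)-f_*(\Omega_*)\le4\varepsilon+C\,\frac{\bar m\log p}{n}.$$

Part (a) makes no assumption on the signs or the sparsity of $\Omega_*$. Its sampling error per variable is small as soon as $n\gg\kappa^2\log p$, for fixed $\zeta$.

### 2.3. The role of the sign constraints

**Proposition 1.** *Suppose that a randomized polynomial-time algorithm, given a rational $S\succ0$ and $s$, returns $\Omega\succ0$ with at most $K(p)(p+s)$ edges, where $K\ge1$, such that $f(\Omega)\le f(\Omega')+1$ for every $\Omega'\succ0$ with at most $s$ edges. Then the least support size of a non-zero vector in a rational subspace of $\mathbb R^q$ can be approximated within the factor $3\sqrt{K(q^2)}$ in randomized polynomial time.*

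By [3], the latter problem has no polynomial-time approximation within $2^{(\log q)^{1-\eta}}$, for any fixed $\eta\in(0,1)$, unless NP has randomized quasi-polynomial-time algorithms. Under that hypothesis, the guarantee of Theorem 1 is not available without sign constraints.

## 3. Sparsification

### 3.1. Thresholding

Suppose that a known matrix $A'$ is close to an unknown sparse matrix $A$, in the sense that $J(A|A')$ is small. The large entries of $A'$ need not be edges of $A$. An edge can move to a near-duplicate of one of its endpoints at little cost. An edge between two hubs can be imitated by many weak edges between their neighbours.

We therefore do not select edges directly. We select a low-dimensional space of matrices, and charge each edge for its distance from that space. The distance is measured relative to a second known matrix $B$.

**Proposition 2.** *Let $A',B\in\mathcal M^p$ with $A'\preceq4B$. From $A'$, $B$ and $s$ one can construct a linear space $\mathcal L$ of symmetric matrices, containing the diagonal matrices and of dimension at most $p+k^8s$, with the following property. Let $\ell_{xy}$ be the distance in $\|\cdot\|_B$ from $e_xe_y^\top+e_ye_x^\top$ to $\mathcal L$. For every $\delta\in[\varepsilon,3p]$ and every $A\in\mathcal M^p_s$ with $J(A|A')\le\delta$,*
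$$\sum_{x<y}\ell_{xy}|a_{xy}|\le k^{20}\sqrt{(p+s)\delta}.\tag{5}$$

Thus a single linear inequality holds for all sparse $M$-matrices near $A'$. This is the main step of the paper.

To construct $\mathcal L$, we cluster the variables hierarchically by their correlations under $B^{-1}$. Each cluster is covered by a function $\chi$ with small energy $\chi^\top B\chi$. For a hub, this function may also cover the neighbours. The functions give upper bounds on the edge weight between two clusters, and these bounds are stable in $J$ even though the weights themselves are not. We keep the pairs of clusters with the largest bounds.

### 3.2. Rounding

A matrix that satisfies (5) may still be dense. We make it sparse by reweighting its terms, while keeping its component in $\mathcal L$ fixed.

**Proposition 3.** *Let $\Omega=\sum_vvv^\top\succ0$ be a sum of at most $p^2$ terms. Attach to each term a vector $a_v\in\mathbb R^N$ and a vector $z_v$ in a Euclidean space. If $m\ge k^6(p+N)$, one can find, in expected polynomial time, weights $w_v\ge0$, at most $m$ of them non-zero, such that*
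$$\sum_vw_va_v=\sum_va_v,\qquad\tfrac12\Omega\preceq\sum_vw_vvv^\top\preceq2\Omega,\qquad\Big\|\sum_v(w_v-1)z_v\Big\|\le\frac C{\sqrt m}\sum_v\|z_v\|.$$

Sparsification by repeated partial colouring is due to Reis and Rothvoss [20], and Lau, Wang and Zhou [15] treat it with linear constraints. Since we can afford logarithmic losses, a short argument suffices.

## 4. Computational approach

### 4.1. Thresholding, re-fitting and rounding

**Algorithm 1.** Put $m=k^{41}(p+s)$ and $\delta_t=3p\,2^{-t}$.

*Initialization.* Let $\widetilde\Omega_0$ minimize $f$ over $\mathcal M^p$. Apply Proposition 3 to its terms, with $a_v=v^\top Sv$ and $z_v=0$, and set $\Omega_0=\sum w_vvv^\top$.

*For $t=0,1,\dots$, while $\delta_t>\varepsilon$:*

1. *Threshold.* Obtain $\mathcal L$ and $(\ell_{xy})$ from Proposition 2, with $A'=\widetilde\Omega_t$ and $B=\Omega_t$.
2. *Re-fit.* Let $\widetilde\Omega_{t+1}$ minimize $f$ over all $\Omega\in\mathcal M^p$ with $\sum_{x<y}\ell_{xy}|\omega_{xy}|\le k^{20}\sqrt{(p+s)\delta_t}$. Put $\bar\Omega=\frac1{16}\Omega_t+\frac{15}{16}\widetilde\Omega_{t+1}$.
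3. *Round.* Let $\Pi$ be the orthogonal projection onto $\mathcal L$ for the norm $\|\cdot\|_{\Omega_t}$. Apply Proposition 3 to the terms of $\widetilde\Omega_{t+1}$, with
$$a_v=\big(\Pi(vv^\top),\ v^\top\nabla f(\bar\Omega)v\big),\qquad z_v=vv^\top-\Pi(vv^\top).$$
Set $\Omega_{t+1}=\frac1{16}\Omega_t+\frac{15}{16}\sum w_vvv^\top$.

*Output.* Take the iterate $\Omega_t$ with the smallest value of $f$, and multiply it by $p/\operatorname{tr}(S\Omega_t)$.

Proposition 3 gives $\widetilde\Omega_t\preceq4\Omega_t$ for all $t$, as step 1 requires. The final rescaling can only decrease $f$.

### 4.2. Properties

**Computational complexity.** We count operations on real numbers, and treat eigendecompositions and random sampling as standard operations. We may assume $s\le p^2$. There are $O(\log(p/\varepsilon))$ convex programs. Each is the program of [23] with at most one further linear constraint.

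The diagonal is unconstrained in these programs, so $\widetilde\Omega_t^{-1}$ has unit diagonal. Shrinking a feasible matrix keeps it feasible, so $\operatorname{tr}(S\widetilde\Omega_t)\le p$. Hence every $\Omega_t$ has its spectrum in $[1/(4p),2\gamma p]$. The construction in Appendix D then uses $O(k+\log\gamma)$ levels, each of expected polynomial cost.

**Inexact solutions.** The proof in Appendix A is written for exact minimizers. We show at its end that an objective accuracy of order $(\varepsilon/p)^2$ suffices. Interior point methods reach this accuracy in polynomial time.

## 5. Summary

Under sign constraints, the best fit with $s$ edges can be matched efficiently on every input satisfying (2), at the price of a polylogarithmic factor on $p+s$. Without the constraints this is unlikely to be possible. The theorem controls fit and size, and does not assert that a true graph is recovered. We have not optimized the exponent $42$, and the bound improves on the trivial one only for very large $p$. Whether a constant factor is possible, and whether $p+s$ can be replaced by $s$ when $s\ll p$, remain open.

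## Appendix A. Proof of Theorem 1

Each rounding contributes at most $m$ edges, and there are at most $k$ roundings. This gives the bound on the number of edges.

Let $\Omega^\circ$ solve (3), and put $f^\circ=f(\Omega^\circ)$. If some iterate has $f(\Omega_t)\le f^\circ$, we are done. Otherwise we prove by induction that
$$J(\Omega^\circ|\widetilde\Omega_t)\le\delta_t,\qquad f(\Omega_t)\le f^\circ+\delta_t.\tag{6}$$
The theorem follows, since the last $\delta_t$ is at most $\varepsilon$.

*Base case.* As $\mathcal M^p_s$ is a cone, $\operatorname{tr}(S\Omega^\circ)=p$. Optimality of $\widetilde\Omega_0$ in the direction $\Omega^\circ$ gives $\operatorname{tr}(\widetilde\Omega_0^{-1}\Omega^\circ)\le p$. By (1), $J(\Omega^\circ|\widetilde\Omega_0)\le2p$. Also $f(\Omega_0)\le f(\widetilde\Omega_0)+p\log2\le f^\circ+p$.

*Induction step.* By (6) and Proposition 2, $\Omega^\circ$ is feasible in step 2. The feasible set is convex, and $D$ is the Bregman divergence of $f$. Hence
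$$f(\widetilde\Omega_{t+1})\le f^\circ-D(\Omega^\circ|\widetilde\Omega_{t+1}).\tag{7}$$

For the term of an edge $\{x,y\}$ of $\widetilde\Omega_{t+1}$ we have $\|z_v\|_{\Omega_t}=\ell_{xy}|\widetilde\omega_{xy}|$. For the term of a vertex, $z_v=0$. Since rounding preserves the component in $\mathcal L$,
$$\|\Omega_{t+1}-\bar\Omega\|^2_{\Omega_t}\le\Big\|\sum_v(w_v-1)z_v\Big\|_{\Omega_t}^2\le\frac{Ck^{40}(p+s)\delta_t}m\le\frac{\delta_t}{2048}.$$
Rounding also ensures that $\operatorname{tr}(\nabla f(\bar\Omega)(\Omega_{t+1}-\bar\Omega))=0$. Every matrix on the segment from $\bar\Omega$ to $\Omega_{t+1}$ dominates $\Omega_t/16$. On this segment the Hessian form of $f$ is therefore at most $256\|\cdot\|^2_{\Omega_t}$. Taylor's formula, convexity, (6) and (7) yield
$$f(\Omega_{t+1})\le f(\bar\Omega)+\frac{\delta_t}{16}\le f^\circ+\frac{\delta_t}8-\frac{15}{16}D(\Omega^\circ|\widetilde\Omega_{t+1}).$$
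This proves the second part of (6). Since $f(\Omega_{t+1})>f^\circ$, it also gives $D(\Omega^\circ|\widetilde\Omega_{t+1})\le2\delta_t/15$. By (1), $J(\Omega^\circ|\widetilde\Omega_{t+1})\le4\delta_t/15<\delta_{t+1}$.

*Inexact solutions.* Consider a feasible point whose objective exceeds the minimum by at most $\eta^2$, with $\eta$ small. Its divergence $D$ from the minimizer is at most $\eta^2$. It thus lies between $1-3\eta$ and $1+3\eta$ times the minimizer. The function $(\lambda-1)^2/(\lambda+1)$ is $3$-Lipschitz. By (1), using this point in place of the minimizer changes $J(\Omega^\circ|\cdot)$ by at most $C\eta p$ whenever $J\le3p$. The inequalities above absorb these errors when $\eta$ is a small multiple of $\varepsilon/p$. ∎

## Appendix B. Proof of Corollary 1

(a) Oliveira [18, Theorem 1.1] proves the following. In dimension $d$, under the stated moment bound for all $v$, with probability at least $1-\zeta$,
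$$S\succeq\big(1-C\kappa\sqrt{(d+\log(2/\zeta))/n}\big)\Sigma_*.$$
Apply this to every pair of coordinates. With probability at least $1-\zeta$, all $v$ with at most two non-zero entries satisfy $v^\top Sv\ge(1-\eta)v^\top\Sigma_*v$, where $\eta=C\kappa\sqrt{\log(p/\zeta)/n}\le1/2$. In particular (2) holds. By (4) and $\operatorname{tr}(S\check\Omega)=p$, we get $f_*(\check\Omega)\le f(\check\Omega)+2\eta p$.

Let $\Omega$ minimize $f_*$ over $\mathcal M^p_s$, so that $\operatorname{tr}(\Sigma_*\Omega)=p$. By (4) and Minkowski's inequality, $X^\top\Omega X$ has $L^2$-norm at most $\kappa p$. Chebyshev's inequality gives $f(\Omega)\le f_*(\Omega)+\kappa p/\sqrt{n\zeta}$ with probability at least $1-\zeta$. Now use $f(\check\Omega)\le f(\Omega)+\varepsilon$.

(b) The matrix $\Delta=\check\Omega-\Omega_*$ lies in one of at most $p^{4\bar m}$ fixed subspaces of dimension at most $3\bar m$. Apply Bernstein's inequality for Gaussian quadratic forms on a $1/2$-net of the unit sphere of each. With the stated probability,
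$$|\operatorname{tr}((S-\Sigma_*)\Delta)|\le\eta\|\Delta\|_{\Omega_*},\qquad\eta=C\sqrt{\bar m\log p/n}\le1/8 .$$
Put $D=D(\check\Omega|\Omega_*)=f_*(\check\Omega)-f_*(\Omega_*)$. Theorem 1 gives $D\le\varepsilon+\eta\|\Delta\|_{\Omega_*}$. From $\lambda-1-\log\lambda\ge(\lambda-1)^2/(2+2|\lambda-1|)$ we get $\|\Delta\|_{\Omega_*}\le2\sqrt D+4D$. Hence $D\le4\varepsilon+16\eta^2$. ∎

## Appendix C. Proof of Proposition 1

Repeat each coordinate $q$ times. This multiplies all support sizes by $q$. We obtain a subspace $\ker\Lambda\subset\mathbb R^p$, with $p=q^2$ and $\Lambda$ an integer matrix, whose least support size $w$ satisfies $w^2\ge p$. We may try all values of $w$.

Choose a large integer $L\ge p$, polynomial in the input size, such that $\|\Lambda\|\le2^L$ and every linearly independent set of columns of $\Lambda$ has least singular value at least $2^{-L}$. Put $N=20p^2L$. Run the algorithm with $S=\Lambda^\top\Lambda+2^{-N}I$ and $s=w^2$, and call the output $\Omega$.

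Let $z\in\ker\Lambda$ be a unit vector with support size $w$. Comparison with $2^{-2L}I+2^Nzz^\top$ gives $f(\Omega)\le-(N-9Lp)\log2<0$. By Hadamard's inequality, some diagonal entry of $\Omega$ is at least $2^{10pL}$. Moreover, $-\log\det\Omega+\frac12\operatorname{tr}(S\Omega)\ge\log\det(S/2)$. Hence $\operatorname{tr}(S\Omega)\le2p(N+1)\le2^L$.

By the pigeonhole principle there is $\theta\ge2^{10L}$ such that $U=\{x:\omega_{xx}\ge\theta\}$ is non-empty and all other diagonal entries are at most $2^{-10L}\theta$. For $x\in U$, the Cauchy–Schwarz inequality gives
$$\|\Lambda\Omega e_x\|\le\sqrt{2^L\omega_{xx}},\qquad|\omega_{xy}|\le2^{-5L}\omega_{xx}\quad(y\notin U).$$
Let $u$ be the vector $\Omega e_x/\omega_{xx}$ with its entries outside $U$ set to zero. Then $u_x=1$ and $\|\Lambda u\|<2^{-L}$. So the columns of $\Lambda$ in the support of $u$ are dependent.

The graph of $\Omega$ has at most $2Kw^2$ edges. Taking $x$ of least degree in the subgraph induced by $U$, the support of $u$ has size at most $1+\sqrt{4Kw^2}\le3\sqrt K\,w$. ∎

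## Appendix D. Proof of Proposition 2

The statement is invariant under rescaling of the variables. We may thus assume that $\Sigma=B^{-1}$ has unit diagonal. In this appendix $\|v\|^2=v^\top\Sigma v$. Vectors are viewed as functions on $V$.

The entries of $\Sigma$ are non-negative, and so are all conditional covariances [23, Section 2.3]. Hence $\sigma_{xz}\ge\sigma_{xy}\sigma_{yz}\ge\sigma_{xy}+\sigma_{yz}-1$. It follows that
$$d(x,y)=1-\sigma_{xy}$$
is a metric of diameter at most one. It plays the role of effective resistance, which is also used in [13]. For a term $v=\alpha e_x-\beta e_y$,
$$\|v\|^2=(\alpha-\beta)^2+2\alpha\beta\,d(x,y).\tag{8}$$

### D.1. Covering functions

**Lemma D.1.** *Let $0<r\le k^{-3}$. In expected polynomial time one can construct a map $\pi:V\to V$ and functions $\chi_a:V\to[0,1]$, $a\in V$, such that:*

1. *$d(x,\pi(x))\le2kr$ and $\chi_{\pi(x)}(x)\ge1/(2k)$ for all $x$.*
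2. *Each $\chi_a$ is $(2/r)$-Lipschitz, and $r\,\chi_a^\top B\chi_a\le16k$.*
3. *At each point, at most $k^2$ of the functions are non-zero.*
4. *Any two distinct indices can be named $a,b$ so that $\chi_a(x)=0$ whenever $d(x,a)\ge d(x,b)+2kr$.*

*Proof.* We use the exponential shifts of Miller, Peng and Xu [17]. Let $\xi_a$ be independent standard exponential variables, and put $u_a(x)=e^{r(\xi_a-k)}\sigma_{xa}$. For non-empty $W\subset V$, define $\tau^W(x)\ge0$ and $q^W_a(x)$, $a\in W$, by
$$q_a^W=\frac{(u_a-\tau^W)_+}r,\qquad\sum_{a\in W}q^W_a=\tau^W .$$
There is a unique solution, and $e^{-r}\max_Wu_a\le\tau^W\le\max_Wu_a$. As a function of $(u_a)$, $\tau^W$ is increasing and $1$-Lipschitz in the maximum norm. It can only decrease when $W$ shrinks.

*Choice of the shifts.* Fix $x$, and suppose that more than $k$ of the $q_a^V(x)$ are positive. Then the $k+1$ largest of the numbers $\xi_a+r^{-1}\log\sigma_{xa}$ lie within distance one of each other. Condition on the set of the top $k$ indices and on the next value. By lack of memory, the event has probability at most $(1-1/e)^k$.

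So with probability at least $1/2$, all $\xi_a\le k$ and at most $k$ of the $q^V_a(x)$ are positive at each $x$. We redraw until this holds. Then each $u_a$ is $1$-Lipschitz with values in $[0,1]$.

*Energy.* Write $rq_a^W=u_a-\tau^W+\nu_a$, where $\nu_a=(\tau^W-u_a)_+$. The non-negative functions $q_a^W$ and $\nu_a$ have disjoint supports. Since $B$ is an $M$-matrix, $(q^W_a)^\top B\nu_a\le0$. Also $Bu_a=e^{r(\xi_a-k)}e_a$. Summing over $a\in W$ gives
$$r\sum_{a\in W}(q_a^W)^\top Bq_a^W\le\sum_{a\in W}q^W_a(a)-(\tau^W)^\top B\tau^W\le|W|.\tag{9}$$

*Truncation.* Let the subscript $(k+1)$ denote the $(k+1)$-th largest value over $W$, taken to be zero if $|W|\le k$. Put
$$\bar q^W_a=(q_a^W-q^W_{(k+1)})_+=\frac1r\big(u_a-\max\{\tau^W,u_{(k+1)}\}\big)_+ .$$
At most $k$ of these functions are non-zero at each point. They are $(2/r)$-Lipschitz with values in $[0,1]$, and they can only increase when $W$ shrinks.

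The map $q\mapsto\bar q$ is positively homogeneous. It is also $\sqrt{8k}$-Lipschitz in the Euclidean norm: two outputs differ in at most $2k$ coordinates, each by at most twice the distance of the inputs. Apply this to the vectors $\alpha q^W(x)$ and $\beta q^W(y)$, for each term $\alpha e_x-\beta e_y$ of $B$. With (9), we obtain
$$r\sum_{a\in W}(\bar q_a^W)^\top B\bar q_a^W\le8k|W|.$$

*Construction.* Start with $W=V$. At least half of the $a\in W$ satisfy $r(\bar q^W_a)^\top B\bar q_a^W\le16k$. For these, set $\chi_a=\bar q_a^W$. Remove them from $W$ and repeat. There are at most $k$ rounds, so properties 2 and 3 hold.

If $b\in W$, then
$$\tau^W(x)\ge e^{-(k+1)r}\sigma_{xb}\ge1-2kr-d(x,b),\qquad\text{while}\qquad u_a(x)\le1-d(x,a).\tag{10}$$
This gives property 4, with $a$ the index that is removed no later than the other.

Finally, let $\pi(x)$ maximize $q_a^V(x)$. By (10) with $b=x$, we have $d(x,\pi(x))\le2kr$ and $\tau^V(x)\ge1/2$. By the choice of the shifts, $\bar q^V=q^V$. Hence $\chi_{\pi(x)}(x)\ge q^V_{\pi(x)}(x)\ge1/(2k)$. ∎

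### D.2. Cells, boxes and the space $\mathcal L$

For each *level* $i\ge1$, apply Lemma D.1 with $r_i=k^{-3i}$. This gives $\pi_i$ and $\chi_{i,a}$. For large $i$, $\pi_i$ is the identity, and we set $x_i=x$. For smaller $i$, set $x_i=\pi_i(x_{i+1})$.

A *cell* of level $i$ is a non-empty set $Q=\{x:x_i=a\}$. Cells of different levels are regarded as distinct. We write $\chi_Q=\chi_{i,a}$ and $r_Q=r_i$. The cells are nested, and for $x\in Q$,
$$d(x,x_i)\le3kr_i,\qquad\chi_Q(x)\ge\frac1{2k}-\frac2{r_i}\,3kr_{i+1}\ge\frac1{4k}.\tag{11}$$

We next group pairs of points as in a well-separated pair decomposition [7]. For $x\ne y$, let $j=j(x,y)$ be the first level with $d(x_j,y_j)>20kr_j$. By (11),
$$14kr_j\le d(x,y)\le26k^4r_j.\tag{12}$$
The *boxes* of the ordered pair $(x,y)$ are the pairs $F=(Q,Q')$ of cells with $x\in Q$, $y\in Q'$ and both levels in $[j,j+k]$. The box $(U,U')$ with both levels equal to $j$ is their *root*, and $j$ is their *root level*. Every pair in $Q\times Q'$ has $F$ as a box, with the same root. There are at most $p^2(k+1)^2$ boxes. From now on we consider only cells that occur in a box.

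*The matrix of a box.* Write $E_{xy}=(e_x-e_y)(e_x-e_y)^\top$. Put $M(i,i')=E_{x_iy_{i'}}$ for $i,i'\ge j$, and $M(i,i')=0$ otherwise. For the box $F$ of $(x,y)$ with levels $i,i'$, let
$$Z_F=M(i,i')-M(i-1,i')-M(i,i'-1)+M(i-1,i'-1).$$
This matrix depends only on $F$. We claim that
$$\|Z_F\|_B\le Ck^4\sqrt{r_Qr_{Q'}},\qquad\Big\|E_{xy}-\sum_{F\text{ box of }(x,y)}Z_F\Big\|_B\le k^{-k}d(x,y).\tag{13}$$

Indeed, $\|uu'^\top\|_B=\|u\|\|u'\|$ for all vectors $u,u'$. By (11) and (12), $\|e_{x_i}-e_{y_{i'}}\|^2\le Ck^4r_j$ for $i,i'\ge j$. This settles the case $i=i'=j$. For $i>j$, the increment $u=e_{x_i}-e_{x_{i-1}}$ satisfies $\|u\|^2\le4k^4r_i$, and likewise for $u'=e_{y_{i'}}-e_{y_{i'-1}}$. If both levels exceed $j$, then $Z_F=-(uu'^\top+u'u^\top)$. If exactly one does, use
$$\|bb^\top-b'b'^\top\|_B\le(\|b\|+\|b'\|)\|b-b'\|.$$
The sum in (13) telescopes to $M(j+k,j+k)$. The same inequality bounds the remainder, because for $b=e_x-e_y$ and $b'=e_{x_{j+k}}-e_{y_{j+k}}$ we have $\|b-b'\|\le k^{-3k/2}\|b\|$.

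*The score of a box.* Let $(U,U')$ be a root. By property 4 and (11), either $\chi_U$ vanishes on $U'$ or $\chi_{U'}$ vanishes on $U$. Put $g=8k\chi_U-\chi_{U'}$ in the first case, and $g=\chi_U-8k\chi_{U'}$ otherwise. Then $g\ge1/(4k)$ on $U$ and $g\le-1/(4k)$ on $U'$. The positive part $g_+$ vanishes wherever $\chi_U$ does, and the negative part $g_-$ vanishes wherever $\chi_{U'}$ does.

For a box $F=(Q,Q')$ with this root, define
$$\varphi_F=\sqrt{r_Q}\min\{\chi_Q,g_+\},\qquad\psi_F=\sqrt{r_{Q'}}\min\{\chi_{Q'},g_-\}.$$
These functions have disjoint supports. So for $\Omega\in\mathcal M^p$, the *score*
$$P_F(\Omega)=-\varphi_F^\top\Omega\psi_F=\sum_{x\ne y}|\omega_{xy}|\varphi_F(x)\psi_F(y)$$
is a sum of non-negative numbers. By (11),
$$\sqrt{r_Qr_{Q'}}\le16k^2\varphi_F(x)\psi_F(y)\qquad\text{for }(x,y)\in Q\times Q'.\tag{14}$$

*Definition of $\mathcal L$.* Let $\widehat T$ consist of the $k^8s$ boxes with the largest scores $P_F(A')$, or of all boxes if there are fewer. Let $\mathcal L$ be spanned by the diagonal matrices and the $Z_F$ with $F\in\widehat T$.

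### D.3. Stability of the scores

Fix $A$ and $\delta$ as in the proposition. By (1) and $A'\preceq4B$,
$$\operatorname{tr}(\Sigma A')\le4p,\qquad\operatorname{tr}(\Sigma A)\le24p.\tag{15}$$

We first show that each term interacts with few levels. Call a level $l$ *relevant* for a term $v$ if $l\le2k$, or if $v$ belongs to an edge $\{x,y\}$ and $|l-j(x,y)|\le2k$. At most $7k$ levels are relevant for $v$.

**Lemma D.2.** *Suppose that $l$ is not relevant for $v$. Let $\varphi$ be $\sqrt{r_Q}\chi_Q$ for a cell $Q$ of level $l$, or $\varphi_F$ or $\psi_F$ for a box $F$ of root level $l$. Then $|v^\top\varphi|\le k^{-k}\|v\|$.*

*Proof.* For some $i\in[l,l+k]$, the function $\varphi/\sqrt{r_i}$ is $(20k/r_i)$-Lipschitz with values in $[0,1]$. By symmetry assume $\alpha\ge\beta$, and write $v=(\alpha-\beta)e_x+\beta(e_x-e_y)$. With $d=d(x,y)$, (8) gives
$$|v^\top\varphi|\le\|v\|\Big(\sqrt{r_i}+\min\big\{\sqrt{r_i/d},\ 20k\sqrt{d/r_i}\big\}\Big).$$
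The minimum is absent if $\beta=0$. Now use $i>2k$, $|i-j(x,y)|>k$ and (12). ∎

We also need an elementary bound for Euclidean vectors $y_1,y_2,\dots$ with $\|y_i\|_2^2\le E$. Split the coordinates of each into a main part and a remainder. Suppose that each coordinate is non-zero in at most $K$ main parts, and that the squared norms of the remainders sum to at most one. Then the Cauchy–Schwarz inequality gives, for all real $c_i$,
$$\Big\|\sum_ic_iy_i\Big\|_2^2\le(2KE+2)\sum_ic_i^2.\tag{16}$$

**Lemma D.3.** *For every set $T$ of boxes,*
$$\sum_{F\in T}|P_F(A)-P_F(A')|\le Ck^7\sqrt{|T|\delta}+Ck^{13}\delta .$$

*Proof.* Put $\Delta=A-A'$, $\Gamma=A+A'\in\mathcal M^p$ and $N=\Delta\Gamma^{-1}\Delta$. Simultaneous diagonalization of $A$ and $A'$ shows that
$$\operatorname{tr}(A'^{-1}N)=J(A|A')\le\delta,\qquad\Gamma\preceq4A'+N.\tag{17}$$
Since $A$ need not be dominated by a fixed multiple of $B$, some covering functions may have large energy under $\Gamma$. We treat these first.

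*Step 1: heavy cells.* For a term $v$ of $\Gamma$, let $\mu_Q(v)=r_Q(v^\top\chi_Q)^2$. Put $\mu_Q=\sum_v\mu_Q(v)=r_Q\chi_Q^\top\Gamma\chi_Q$. Call $Q$ *heavy* if $\mu_Q>k^2$. As $r_Q\chi_Q^\top A'\chi_Q\le64k$, (17) gives $\mu_Q\le2r_Q\chi_Q^\top N\chi_Q$ for heavy $Q$.

Apply (16) to the vectors $(\sqrt{r_Q}\,v^\top\chi_Q)_v$, with coordinates indexed by the terms of $A'$. The main part consists of the terms for which the level of $Q$ is relevant. By property 3 we can take $K=14k^3$, and we can take $E=64k$. The remainders are small enough by Lemma D.2 and (15). Hence $\sum_Qr_Q\chi_Q\chi_Q^\top\preceq Ck^4A'^{-1}$, and therefore
$$\sum_{Q\text{ heavy}}\mu_Q\le Ck^4\delta .$$
Call a cell of level $j$ *bad* if it contains a heavy cell of level in $[j,j+k]$. Each heavy cell makes at most $k+1$ cells bad, and a cell that is not heavy has $\mu_Q\le k^2$. Thus
$$\sum_{U\text{ bad}}\mu_U\le Ck^5\delta.\tag{18}$$

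*Step 2: irregular roots.* For cells $U,U'$ of the same level, let $\mu_{U|U'}$ be the sum of $\mu_U(v)$ over the terms $v$ of $\Gamma$ whose support meets that of $\chi_{U'}$. By property 3,
$$\sum_{U'}\mu_{U|U'}\le2k^2\mu_U.\tag{19}$$
Call a root $(U,U')$ *regular* if one of the following holds:

- (i) $U'$ is not bad and $\mu_{U|U'}\le k^2$.
- (ii) $U$ is not bad and $\mu_{U'|U}\le k^2$.

Fix a root $(U,U')$ of level $j$. Summing over its boxes, property 3 gives
$$\sum_F\varphi_F(x)\psi_F(y)\le4k^4r_j\,g_+(x)g_-(y).$$
If $g_+(x)g_-(y)\ne0$ and $\{x,y\}$ is an edge of $\Gamma$, its term $v$ meets the supports of both $\chi_U$ and $\chi_{U'}$. Since $g(x)$ and $g(y)$ have opposite signs,
$$r_j\,\alpha\beta\,g_+(x)g_-(y)\le r_j(v^\top g)^2\le Ck^2(\mu_U(v)+\mu_{U'}(v)).$$
So the scores $P_F(\Gamma)$ of the boxes with this root sum to at most $Ck^6(\mu_{U|U'}+\mu_{U'|U})$.

Suppose that the root is irregular and $U'$ is not bad. Then $\mu_{U|U'}>k^2\ge\mu_{U'|U}$, and $U$ is heavy. The same holds with the roles exchanged. Hence every irregular root satisfies
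$$\mu_{U|U'}+\mu_{U'|U}\le2\mu_{U|U'}\mathbf 1\{U\text{ bad}\}+2\mu_{U'|U}\mathbf 1\{U'\text{ bad}\}.$$
We have $|P_F(A)-P_F(A')|\le P_F(\Gamma)$. By (18) and (19), the boxes with irregular roots contribute at most $Ck^{13}\delta$ in total.

*Step 3: regular roots.* By homogeneity of the minimum, every term $v$ satisfies
$$|v^\top\psi_F|\le\sqrt{r_{Q'}}\max\{|v^\top\chi_{Q'}|,|v^\top g|\},$$
and similarly for $\varphi_F$. Also $v^\top\psi_F=0$ unless $v$ meets the support of $\chi_{U'}$. If the root of $F$ satisfies (i), neither $Q'$ nor $U'$ is heavy. Consequently
$$\psi_F^\top\Gamma\psi_F\le\mu_{Q'}+Ck^2(\mu_{U|U'}+\mu_{U'})\le Ck^4,\qquad\varphi_F^\top A'\varphi_F\le Ck^3.$$
For real coefficients $c_F$ on these boxes, the Cauchy–Schwarz inequality and (17) give
$$\Big(\sum_Fc_F\varphi_F^\top\Delta\psi_F\Big)^2\le\delta\,\Big\|A'^{1/2}\Big(\sum_Fc_F\varphi_F\psi_F^\top\Big)\Gamma^{1/2}\Big\|_{\mathrm{Frob}}^2=\delta\sum_{v,v'}\Big(\sum_Fc_F(v^\top\varphi_F)(v'^\top\psi_F)\Big)^2.$$
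Here $v$ runs over the terms of $A'$, and $v'$ over those of $\Gamma$.

Apply (16) with $E=Ck^7$. The main part for $F$ consists of the pairs $(v,v')$ such that the root level of $F$ is relevant for $v$. A given pair is non-zero in at most $7k\,(2k^2(k+1))^2\le Ck^7$ main parts. The remainders are again small enough by Lemma D.2 and (15). So the right-hand side is at most $Ck^{14}\delta\sum c_F^2$, and
$$\sum_F(P_F(A)-P_F(A'))^2\le Ck^{14}\delta$$
over the boxes whose root satisfies (i). Case (ii) is symmetric. A last use of the Cauchy–Schwarz inequality proves the lemma. ∎

### D.4. Conclusion of the proof

Let $T^\circ$ be the set of boxes $F$ such that, for some ordered edge $(x,y)$ of $A$, we have $\varphi_F(x)\psi_F(y)\ne0$ and the root level of $F$ is relevant for the term of that edge. By property 3,
$$|T^\circ|\le2s\cdot7k\,(k^2(k+1))^2\le k^8s.$$

An edge of $A$ with term $v$ contributes at most $|v^\top\varphi_F|\,|v^\top\psi_F|$ to $P_F(A)$. Lemma D.2 and (15) therefore give
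$$\sum_{F\notin T^\circ}P_F(A)\le p^2(k+1)^2\cdot24p\,k^{-2k}\le\delta .$$

By the choice of $\widehat T$, the scores $P_F(A')$ have no larger a sum over $T^\circ\setminus\widehat T$ than over $\widehat T\setminus T^\circ$. With Lemma D.3 and $\delta\le3p$, we obtain
$$\sum_{F\notin\widehat T}P_F(A)\le\sum_{F\notin T^\circ}P_F(A)+\sum_{F\in T^\circ\triangle\widehat T}|P_F(A)-P_F(A')|\le Ck^{13}\sqrt{(p+s)\delta}.$$

Modulo diagonal matrices, $e_xe_y^\top+e_ye_x^\top$ equals $-E_{xy}$. Hence (13) and (14) yield
$$\sum_{x<y}\ell_{xy}|a_{xy}|\le Ck^6\sum_{F\notin\widehat T}P_F(A)+k^{-k}\sum_{x<y}|a_{xy}|\,d(x,y).$$
By (8) and (15), the last sum is at most $12p$. The right-hand side is thus at most $Ck^{19}\sqrt{(p+s)\delta}$, which proves (5). ∎

## Appendix E. Proof of Proposition 3

We use two inequalities of Tropp [25] for symmetric $p\times p$ matrices.

- If independent positive semidefinite matrices have norm at most $L$, and the mean of their sum has norm at most $\mu$, then the sum has norm above $2\mu$ with probability at most $pe^{-\mu/(3L)}$.
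- For fixed $X_i$ and independent random signs $\epsilon_i$, we have $\mathbf P(\|\sum\epsilon_iX_i\|\ge u)\le2p\exp(-u^2/(2\|\sum X_i^2\|))$.

Append $\|z_v\|$ to $a_v$ as an extra coordinate, and put $Z=\sum\|z_v\|$. Start with all weights equal to one. Suppose that the current weights $w$ have $q>m$ non-zero entries and preserve $\sum a_v$. Let $\Omega_w=\sum w_vvv^\top$, and put $Y_v=w_v\Omega_w^{-1/2}vv^\top\Omega_w^{-1/2}$. Then $\sum Y_v=I$ and $\sum w_v\|z_v\|=Z$.

At least $q/2$ of the terms with positive weight satisfy both $\operatorname{tr}Y_v\le4p/q$ and $w_v\|z_v\|\le4Z/q$. Assign these independently and uniformly to $k^4$ groups. By the first inequality, with probability at least $1-pk^4e^{-k^2/12}$, the sum of the $Y_v$ in each group has norm at most $2k^{-4}$.

Let group $i$ have $n_i$ members. Consider the vectors $c\in[-1,1]^{n_i}$ that satisfy $\sum c_vw_va_v=0$ and are orthogonal to the top $\lfloor n_i/2\rfloor$ eigenvectors of the Gram matrix of the $w_vz_v$. Choose a vertex of this polytope. It has at least $n_i/2-N-1$ coordinates equal to $\pm1$. The remaining eigenvalues of the Gram matrix are at most $32Z^2/q^2$. So within the group,
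$$\Big\|\sum c_vw_vz_v\Big\|^2\le\frac{32n_iZ^2}{q^2},\qquad\Big\|\sum c_vY_v\Big\|\le2k^{-4}.$$
Over all groups, at least $q/4-k^4(N+1)\ge q/5$ coordinates equal $\pm1$.

Draw one random sign $\epsilon_i$ for each group, and replace $w_v$ by $w_v(1+\epsilon_ic_v)$ within that group. The weights stay non-negative, and $\sum w_va_v$ is unchanged. Moreover:

- By symmetry, at least $q/10$ weights become zero with probability at least $1/2$.
- By Markov's inequality, $\sum w_vz_v$ moves by at most $18Z/\sqrt q$ with probability at least $9/10$.
- By the second inequality of Tropp, the new matrix lies between $(1-\frac1{2k})\Omega_w$ and $(1+\frac1{2k})\Omega_w$ with probability at least $1-2pe^{-k^2/32}$.

All these events can be checked, and they hold together with probability at least $1/3$. We repeat the round until they do.

After at most $k$ rounds, at most $m$ weights are non-zero. The accumulated spectral factors lie between $(1-\frac1{2k})^k\ge\frac12$ and $(1+\frac1{2k})^k\le2$. The support sizes decrease geometrically, so the displacements $18Z/\sqrt q$ sum to at most $CZ/\sqrt m$. ∎
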